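\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}_B}
\newcommand{\D}{\mathcal{D}}
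\newcommand{\F}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\wstar}{\mathbf{w}^{*}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Robustly Learning Monotone Single-Index Models\\ via a Perceptron: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zarifis, Diakonikolas, and Diakonikolas proved that Single-Index Models with an unknown monotone activation can be learned in polynomial time to squared error $O(\opt)+\eps$, under Gaussian inputs and adversarial labels. We give a short, self-contained proof of their theorem. It covers all of their activation classes, including monotone Lipschitz functions and monotone functions with a bounded moment of order $2+\zeta$, and it lowers the sample complexity from quadratic to linear in the dimension. The proof combines one elementary inequality for a one-dimensional Gaussian with the classical convergence argument for the perceptron. The algorithm starts from an arbitrary vector and has no step size. We need no halfspace learner for initialization, no Hermite or semigroup estimates, no eigenvectors, and no guessing of signs.
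\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) predicts a label from $\x\in\R^d$ by a rule $\sigma(\w\cdot\x)$, in which both the vector $\w$ and the activation $\sigma:\R\to\R$ have to be learned. For monotone Lipschitz activations and zero-mean noise, perceptron-like algorithms with short analyses have long been available~\cite{KS09,KKSK11}. This paper gives such an algorithm for Gaussian inputs in the agnostic model, where the labels are arbitrary.

\begin{problem}[Robustly Learning SIMs]\label{prob}
Let $(\x,y)\sim\D$ with $\x\sim\calN(\mathbf 0,\mathbf I_d)$ and $y\in\R$, and put $\Ltwo(\w;\sigma)=\E[(\sigma(\w\cdot\x)-y)^2]$. For a family $\F$ of activations and a radius $W$, let $\opt$ be the infimum of $\Ltwo(\w;\sigma)$ over $\|\w\|_2\le W$ and $\sigma\in\F$. From independent samples of $\D$, find $\wh\w$ and $\wh\sigma\in\F$ with $\Ltwo(\wh\w;\wh\sigma)\le C\,\opt+\eps$.
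\end{problem}

Under cryptographic assumptions, $C=1$ is out of reach in polynomial time even for a ReLU~\cite{DKR23}, so one asks for a universal constant $C$. Wang, Zarifis, Diakonikolas, and Diakonikolas~\cite{WZDD25} attained this for all monotone Lipschitz activations. Their argument has several stages and builds on two earlier robust learners, which raises a question.
\begin{center}
\emph{Can monotone SIMs be learned robustly by a single update rule\\ with an elementary analysis?}
\end{center}
We show that they can. In this way we reprove the following theorem, with $d$ in place of the original $d^2$.

\begin{theorem}[Monotone Lipschitz SIMs; cf.\ {\cite[Theorem 1.2]{WZDD25}}]\label{thm:lip}
Let $\F$ be the family of monotone $L$-Lipschitz activations. There is an algorithm that, given $L,W,\eps>0$ and $\delta\in(0,1/2)$, uses $N=d\,\poly(1+L^2W^2/\eps)\log(1/\delta)$ samples and $\poly(N)$ time. It returns $\wh\sigma\in\F$ and $\wh\w$ with $\|\wh\w\|_2\le W$ such that, with probability at least $1-\delta$, we have $\Ltwo(\wh\w;\wh\sigma)\le C\,\opt+\eps$. Here $C$ is a universal constant.
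\end{theorem}

Our general result, Theorem~\ref{thm:main}, asks only that the activation be monotone and close to a bounded function. It thus covers the other two classes of~\cite{WZDD25}: the extended regular activations, and the activations with a bounded $(2+\zeta)$-th moment (Corollary~\ref{cor}). The derivative bound in the definition of regularity turns out to be unnecessary.

\paragraph{Comparison to Prior Work}
Earlier agnostic SIM learners either had error of order $\sqrt{\opt}$~\cite{GGKS23} or needed a lower bound on the slope of the activation~\cite{ZWDD24}. For a \emph{known} activation, constant factors were obtained for biased halfspaces~\cite{DKS18,DKTZ22}, biased ReLUs~\cite{GV25}, and general monotone functions~\cite{ZWDD25}.

The only earlier proof of Theorem~\ref{thm:lip} that we know is the original one, which has four stages.
\begin{enumerate}
\item A warm start is found by running the halfspace learner of~\cite{DKTZ22} on a grid of label thresholds.
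\item The top eigenvector of a matrix of band-wise moments is shown to be a useful direction. This uses the Ornstein--Uhlenbeck alignment inequality of~\cite{ZWDD25}, an eigengap bound, and uniform convergence over the sphere.
\item The initial step size and the sign of each eigenvector are guessed, over polynomially many restarts. The local error bound of~\cite{ZWDD25}, which rests on Hermite tail estimates for monotone functions, shows that some iterate has small loss.
\item An activation is fitted to each iterate, and the best pair is returned.
\end{enumerate}
We keep the routine fourth stage. The first three, along with the results that they import, are replaced by Sections~\ref{sec:align} and~\ref{sec:proof}. From the literature we use only two textbook facts: the norm of a Gaussian matrix and the VC theorem.

Several of our ingredients are borrowed. The plan of designing a vector field that correlates with the target, and of building it from first moments in bands along the current iterate, is from~\cite{WZDD25}; for localization to bands in robust learning, see~\cite{ABL17}. Thresholding the labels to obtain halfspaces appears in~\cite{ZWDD25}. Averaging $\x$ over level sets of the label is the idea behind sliced inverse regression~\cite{Li91} and the Chow-parameter methods of~\cite{DKS18}. The convergence argument is Novikoff's~\cite{Nov62}. Recently, Liu, Wang, and Yan~\cite{LWY26} weighted groups of examples by their share of the squared error, and rescaled the moments of distant groups, in an approximation scheme for ReLU networks of fixed size. Our weights are similar in spirit, though their algorithm is spectral and searches a tree of guesses. What we believe to be new is the score of Definition~\ref{def:score}, the inequality of Lemma~\ref{lem:key}, and the globally convergent update that they yield.

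\subsection{Technical Overview}

Suppose that the labels lie in $[0,1]$ and that $\sigma(\wstar\cdot\x)$ is the best model, with $\sigma$ nondecreasing. Given a unit vector $\w$, write $\wstar=\cos\theta\,\w+\sin\theta\,\bv$ with $\bv\perp\w$. We want an update that correlates positively with the unknown $\bv$ whenever $\w$ is a poor solution.

\paragraph{A One-Dimensional Problem}
Condition on $\w\cdot\x$. The clean label is then a nondecreasing function $f(t)$ of the standard Gaussian $t=\bv\cdot\x$. We construct a bounded score $\psi$, which depends only on the conditional law of the observed label, such that
\[
\E[\psi(y)\,t]\ \ge\ \Var[y]-600\,\E[(y-f(t))^2].
\]
Now average over $\w\cdot\x$. The left side becomes the correlation of $\bv$ with a vector that we can estimate. The first term on the right becomes the least loss of any function of $\w\cdot\x$, and the second becomes $600\,\opt$. So the correlation is positive until $\w$ solves the problem. Since the inequality involves the loss itself and holds at every angle, we need neither a local error bound nor a warm start.

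\paragraph{Choosing the Score}
Let $m$ be the median label. The score $(y-m)|y-m|$ has the right scale, but an adversary gains an unbounded factor against it by corrupting points with large $|t|$. To repair it, we write it as an integral of indicators of label tails, such as $\{y>\tau\}$. We divide the indicator of a tail of probability $p$ by the largest mean that $t$ can have on an event of probability $p$. After this division, every tail contributes at least $-p$ to the correlation. By monotonicity, a nearly clean tail is nearly a half-line in $t$, so it contributes nearly $+p$. Integrating over $\tau$ proves the inequality.

\paragraph{Optimization via the Perceptron}
To imitate conditioning, we sort a batch of samples by $\w\cdot\x$ and cut it into blocks. The inequality is applied to the empirical law of the labels in each block, so no conditional law has to be estimated. The update is orthogonal to $\w$, and hence $\|\w\|_2$ grows like the square root of the number of steps. Meanwhile $\w\cdot\wstar$ grows linearly for as long as $\w$ is a poor solution, which therefore cannot be long.

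\section{Notation and Preliminaries}

\subsection{Notation}
For $\w\ne\mathbf 0$, let $\x^{\perp\w}$ be the projection of $\x$ onto the orthogonal complement of $\w$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $f:\R\to\R$ we put $\|f\|_{L_2}^2=\int f^2\phi$. The point of $[-B,B]$ nearest to $s$ is $\clip(s)$. Let $\F_K$ be the class of nondecreasing $K$-Lipschitz functions from $\R$ to $[0,1]$. All constants in $O(\cdot)$ are universal, and time is counted in arithmetic operations on reals.

\subsection{Standard Facts}
Let $t\sim\calN(0,1)$. For $p\in(0,1/2]$, choose $a\ge0$ with $\pr[t>a]=p$ and define
\[
\mu(p)=\E[t\mid t>a]=\phi(a)/p .
\]
We also set $\mu(0)=1$. Clearly $\mu(p)\ge a$ and $\mu(p)\ge\E[t\mid t>0]=\sqrt{2/\pi}$. Integration by parts therefore gives
\begin{equation}\label{eq:tail}
\E[t^2\ind\{|t|>a\}]=2p\,(1+a\mu(p))\le 6p\,\mu(p)^2 .
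\end{equation}

\begin{fact}[see {\cite[Theorem 4.4.5]{Ver18}}]\label{fact:matrix}
If $n\ge d$ and $\mathbf X\in\R^{n\times d}$ has independent $\calN(0,1)$ entries, then its operator norm satisfies $\E\|\mathbf X\|_2^2=O(n)$.
\end{fact}

\begin{fact}[VC theorem; see {\cite[Theorem 6.8]{SB14}}]\label{fact:vc}
For a class of events of VC dimension $O(1)$ and $\alpha\in(0,1)$, $\delta\in(0,1/2)$, a sample of size $O(\log(1/\delta)/\alpha^2)$ has, with probability at least $1-\delta$, all empirical frequencies within $\alpha$ of the true probabilities.
\end{fact}

\subsection{Regular Activations}
We recall the following classes only in order to state Corollary~\ref{cor}.

\begin{definition}[\cite{ZWDD25,WZDD25}]
An activation is \emph{$(B,L)$-regular} if $\|\sigma\|_{L_\infty}\le B$ and $\|\sigma'\|_{L_2}\le L$. The class $\mathcal H_\eps(B,L)$ consists of the $\sigma$ with $\|\sigma-\sigma_0\|_{L_2}^2\le\eps$ for some $(B,L)$-regular $\sigma_0$.
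\end{definition}

\section{Robustly Learning SIMs}\label{sec:main}

Throughout this section, $\wstar$ is a unit vector, $\sigma$ is a monotone activation, and $\opt$ is any number with $\Ltwo(\wstar;\sigma)\le\opt$. As in~\cite{WZDD25}, the length of the weight vector is absorbed into the activation. We may assume that $\sigma$ is nondecreasing, since otherwise we can pass to $-\wstar$ and $z\mapsto\sigma(-z)$.

\begin{definition}[Score]\label{def:score}
Let $\nu$ be a distribution on $[0,1]$, let $m$ be its smallest median, and let $y\sim\nu$. Put $p_\tau=\pr[y>\tau]$ for $\tau\ge m$ and $p_\tau=\pr[y<\tau]$ for $\tau<m$, so that $p_\tau\le1/2$. The \emph{score} of a label $s\in[0,1]$ is the signed integral
\[
\psi_\nu(s)=8\int_m^s\frac{|\tau-m|}{\mu(p_\tau)}\,d\tau .
\]
\end{definition}

Note that $|\psi_\nu|\le4\sqrt{\pi/2}<6$. If $\nu$ is the empirical law of $k$ labels, then $p_\tau$ is constant between consecutive labels, so the scores are finite sums.\footnote{It is enough to know the numbers $\mu(j/k)$ to relative error $1/k$. This changes each score by $O(1/k)$, which is absorbed by the error term in~\eqref{eq:drift}.} Algorithm~\ref{alg} is written for labels in $[0,1]$; general labels are clipped and rescaled first. In it, $C_0$ is a large universal constant.

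\begin{algorithm}[ht]
\caption{Block Perceptron}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\alpha\in(0,1)$, $\delta\in(0,1/2)$, $K>0$; samples with labels in $[0,1]$.
\STATE $k\gets\lceil C_0/\alpha^2\rceil$; \ $n\gets k\lceil d/k+C_0/\alpha\rceil$; \ $T\gets\lceil C_0/\alpha^4\rceil$; \ $\calW\gets\emptyset$.
\FOR{each of $\lceil\log_2(2/\delta)\rceil$ independent runs}
\STATE Let $\w$ be any unit vector.
\FOR{$T$ steps}
\STATE Add $\pm\w/\|\w\|_2$ to $\calW$.
\STATE Draw $n$ fresh samples $(\x_i,y_i)$, sort them by $\w\cdot\x_i$, and cut them into consecutive blocks of size $k$.
\STATE For each block $S$ and $i\in S$, set $\psi_i\gets\psi_{\nu_S}(y_i)$, where $\nu_S$ is the empirical law of the labels in $S$.
\STATE $\w\gets\w+\g$, where $\g=\frac1n\sum_{i=1}^n\psi_i\,\x_i^{\perp\w}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Return} a pair in $\calW\times\F_K$ of least empirical loss on $\lceil C_0\log(|\calW|/\delta)/\alpha^2\rceil$ fresh samples.
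\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $B,\eps>0$, $\delta\in(0,1/2)$, and $\beta=1+B^2/\eps$. There is an algorithm that, given $B,\eps,\delta$, uses $N=O((d\beta^4+\beta^7)\log(1/\delta))$ samples and $\poly(N)$ time. It returns a unit vector $\wh\w$ and a nondecreasing Lipschitz activation $\wh u$ such that, with probability at least $1-\delta$,
\[
\Ltwo(\wh\w;\wh u)\le O(\opt)+2\|\sigma-\clip(\sigma)\|_{L_2}^2+\eps .
\]
If the algorithm is also given a Lipschitz constant $\Lambda$ for $\sigma$, then $\wh u$ is $\Lambda$-Lipschitz.
\end{theorem}

\begin{corollary}[cf.\ {\cite[Theorem 3.2 and Corollary 3.3]{WZDD25}}]\label{cor}
In polynomial time and with probability at least $1-\delta$, one can find a SIM with a monotone Lipschitz activation and the following loss.
\begin{enumerate}
\item[(a)] If $\sigma\in\mathcal H_\eps(B,L)$, the loss is $O(\opt)+3\eps$, using $d\,\poly(B,1/\eps)\log(1/\delta)$ samples regardless of $L$.
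\item[(b)] If $\E_{z\sim\calN(0,1)}|\sigma(z)|^{2+\zeta}\le B_\sigma$ with $\zeta>0$, the loss is $O(\opt)+\eps$, using $d\,\poly((4B_\sigma/\eps)^{1/\zeta},1/\eps)\log(1/\delta)$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $|\sigma-\clip(\sigma)|\le|\sigma-\sigma_0|$ wherever $|\sigma_0|\le B$, so $\|\sigma-\clip(\sigma)\|_{L_2}^2\le\eps$. In (b), $\|\sigma-\clip(\sigma)\|_{L_2}^2\le B_\sigma/B^\zeta$; take $B=(4B_\sigma/\eps)^{1/\zeta}$ and apply Theorem~\ref{thm:main} with $\eps/2$.
\end{proof}

\begin{remark}
The additive term in (a) is written as $\eps$ in~\cite{WZDD25}, whose proof absorbs constant multiples of $\eps$. Some factor above $1$ is needed if the same $\eps$ defines the class. Indeed, one may add to a regular $\sigma_0$ a step of squared norm $\eps$, placed so far out that no sample sees it. This adds essentially $\eps$ to the error made in estimating $\sigma_0$. For $\sigma\in\mathcal H_{\eps/3}(B,L)$, part (a) gives exactly $O(\opt)+\eps$.
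\end{remark}

Section~\ref{sec:align} analyzes one update, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Appendix~\ref{app} contains two routine steps: the final fit, and the recentering that yields Theorem~\ref{thm:lip}.

\subsection{The Perceptron Update}\label{sec:align}

We measure the quality of a direction by $V(\w)=\E[\Var[y\mid\w\cdot\x]]$, the least loss of any function of $\w\cdot\x$.

\begin{proposition}[Global Alignment]\label{prop:align}
Suppose that $y$ and $\sigma$ take values in $[0,1]$. For every $\w\ne\mathbf 0$, the update $\g$ of Algorithm~\ref{alg} satisfies $\g\cdot\w=0$ and $\E\|\g\|_2^2=O(1)$. If $V(\w)>600\,\opt+\alpha$, then also $\E[\g\cdot\wstar]\ge\alpha^2/2$.
\end{proposition}

\subsubsection{Technical Machinery for Proposition~\ref{prop:align}}

We first treat a single threshold, and then integrate over thresholds. In both lemmas, $t\sim\calN(0,1)$, and the event $A$ or the label $y$ may depend on $t$ and on further randomness in any way.

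\begin{lemma}\label{lem:one}
Let $A$ be an event of probability $p\le1/2$, and let $H$ be an event whose indicator is a nondecreasing function of $t$. Then
\[
\frac{\E[t\ind_A]}{\mu(p)}\ \ge\ \frac p2-6\pr[A\triangle H].
\]
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Otherwise let $G=\{t>a\}$ have probability $p$, and put $q=\pr[A\triangle H]$ and $D=A\triangle G$. As $G$ and $H$ are nested, $\pr[G\triangle H]=|p-\pr[H]|\le q$, and so $\pr[D]\le2q$. Also $\pr[D]\le2p$. Among events of probability at most $2p$, the integral of $t^2$ is largest on $\{|t|>a\}$, so~\eqref{eq:tail} gives $\E[t^2\ind_D]\le6p\,\mu(p)^2$. By the Cauchy--Schwarz and AM--GM inequalities,
\[
\E[t\ind_A]\ge\E[t\ind_G]-\E[|t|\ind_D]\ge\mu(p)\big(p-\sqrt{12pq}\big)\ge\mu(p)\,(p/2-6q).\qedhere
\]
\end{proof}

\begin{lemma}[Score Inequality]\label{lem:key}
If $y\in[0,1]$ has law $\nu$, then for every nondecreasing $f:\R\to[0,1]$,
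\[
\E[\psi_\nu(y)\,t]\ \ge\ \Var[y]-600\,\E[(y-f(t))^2].
\]
\end{lemma}

\begin{proof}
Let $A_\tau=\{y>\tau\}$ and $H_\tau=\{f(t)>\tau\}$ for $\tau\ge m$, and let $A_\tau=\{y<\tau\}$ and $H_\tau=\{f(t)<\tau\}$ for $\tau<m$. Then $\pr[A_\tau]=p_\tau$ and
\[
\psi_\nu(y)=8\int_0^1(\tau-m)\frac{\ind_{A_\tau}}{\mu(p_\tau)}\,d\tau .
\]
Apply Lemma~\ref{lem:one} to $t$ when $\tau\ge m$, and to $-t$ when $\tau<m$. By Fubini's theorem,
\[
\E[\psi_\nu(y)\,t]\ \ge\ 4\int_0^1|\tau-m|\,p_\tau\,d\tau-48\int_0^1|\tau-m|\pr[A_\tau\triangle H_\tau]\,d\tau .
\]
Put $r=|y-m|$ and $\xi=|y-f(t)|$. The event $A_\tau$ says that $\tau$ lies between $m$ and $y$, so the first integral equals $\E[r^2]/2$. On $A_\tau\triangle H_\tau$, the point $\tau$ lies between $y$ and $f(t)$. Since $|\tau-m|\le r+|\tau-y|$, the second integral is at most $\E[r\xi+\xi^2/2]$. Using $48r\xi\le r^2+576\xi^2$, we get
\[
\E[\psi_\nu(y)\,t]\ge\E[2r^2-48r\xi-24\xi^2]\ge\E[r^2]-600\E[\xi^2].
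\]
Finally, $\E[r^2]\ge\Var[y]$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:align}}

Orthogonality holds by construction. Let $\mathbf X$ have rows $\x_i$. Since $|\psi_i|\le6$, we have $\|\g\|_2\le6\|\mathbf X\|_2/\sqrt n$, and Fact~\ref{fact:matrix} gives $\E\|\g\|_2^2=O(1)$.

Now let $V(\w)>600\,\opt+\alpha$. Multiplying $\w$ by a nonzero scalar changes neither $V(\w)$, nor the partition into blocks, nor $\g$. So we may assume that $\w$ is a unit vector at an angle $\theta\le\pi/2$ from $\wstar$.

\paragraph{The angle is not tiny.}
For each $\tau$, the events $\{\sigma(\w\cdot\x)>\tau\}$ and $\{\sigma(\wstar\cdot\x)>\tau\}$ differ with probability at most $\theta/\pi$. Indeed, on each circle about the origin in the plane of $\w$ and $\wstar$, they are two arcs that differ by a rotation through $\theta$. Integrating over $\tau\in[0,1]$ gives $\E|\sigma(\w\cdot\x)-\sigma(\wstar\cdot\x)|\le\theta/\pi$, and hence
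\begin{equation}\label{eq:angle}
V(\w)\le\Ltwo(\w;\sigma)\le2\,\opt+2\theta/\pi\le2\,\opt+\sin\theta .
\end{equation}
Thus $\sin\theta>\alpha$. Write $\wstar=\cos\theta\,\w+\sin\theta\,\bv$ with a unit vector $\bv\perp\w$. As $\g\cdot\wstar=\sin\theta\,(\g\cdot\bv)$, it remains to show that $\E[\g\cdot\bv]\ge\alpha/2$.

\paragraph{One block.}
Put $z_i=\w\cdot\x_i$ and $t_i=\bv\cdot\x_i$. Fix the batch and a block $S$. Let $z_S=\min_{i\in S}z_i$ and $f_S(s)=\sigma(z_S\cos\theta+s\sin\theta)$. We use the usual quantile coupling (see, e.g.,~\cite{BL19}). Draw an auxiliary $t\sim\calN(0,1)$, and let $I\in S$ be the index of the $\lceil k\Phi(t)\rceil$-th smallest of the numbers $(t_i)_{i\in S}$. Then $I$ is uniform on $S$, so $y_I$ has law $\nu_S$. Moreover $t_I$, and therefore $f_S(t_I)$, is a nondecreasing function of $t$. Lemma~\ref{lem:key} for the pair $(t,y_I)$ and this function, together with $|\psi_I|\le6$, gives
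\begin{equation}\label{eq:block}
\frac1k\sum_{i\in S}\psi_it_i\ \ge\ \Var[\nu_S]-\frac{600}k\sum_{i\in S}(y_i-f_S(t_i))^2-6\E_t|t-t_I| .
\end{equation}

\paragraph{Averaging over blocks.}
The average of the left side of~\eqref{eq:block} over the $n/k$ blocks is $\g\cdot\bv$. We bound the expected average of each term on the right. Given $\z=(z_1,\dots,z_n)$, the blocks are fixed, the pairs $(t_i,y_i)$ are independent, and each $t_i$ is standard normal.

For the first term, conditional independence gives
\[
\E\big[\Var[\nu_S]\mid\z\big]=\frac1{2k^2}\sum_{i,j\in S}\E[(y_i-y_j)^2\mid\z]\ge\frac{k-1}{k^2}\sum_{i\in S}\Var[y_i\mid z_i].
\]
So its expected average is at least $(1-1/k)V(\w)\ge V(\w)-1/k$.

For the second term, we use the nondecreasing, $[0,1]$-valued function
\begin{equation}\label{eq:u}
u_\theta(z)=\E_{s\sim\calN(0,1)}[\sigma(z\cos\theta+s\sin\theta)]=\E[\sigma(\wstar\cdot\x)\mid\w\cdot\x=z].
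\end{equation}
For $i\in S$, let $e_i=\sigma(\wstar\cdot\x_i)-f_S(t_i)\ge0$. All values lie in $[0,1]$, so $(y_i-f_S(t_i))^2\le(y_i-\sigma(\wstar\cdot\x_i))^2+2e_i$. Now $\E[e_i\mid\z]=u_\theta(z_i)-u_\theta(z_S)$ is at most the increase of $u_\theta$ across the block, and these increases sum to at most $1$. Hence $\sum_{i=1}^n\E[e_i\mid\z]\le k$, and the second term costs at most $600(\opt+2k/n)$.

For the third term, let $F_S$ be the empirical distribution function of $(t_i)_{i\in S}$. The events $\{t\le s\}$ and $\{t_I\le s\}$ are nested, so $\E_t|t-t_I|=\int|F_S-\Phi|$. Given $\z$, the count $kF_S(s)$ is binomial with parameters $k$ and $\Phi(s)$. The integral therefore has expectation at most $\int\sqrt{\Phi(1-\Phi)/k}=O(1/\sqrt k)$.

Altogether, since $k/n\le\alpha/C_0$ and $k\ge C_0/\alpha^2$ with $C_0$ large,
\begin{equation}\label{eq:drift}
\E[\g\cdot\bv]\ \ge\ V(\w)-600\,\opt-O\big(k/n+1/\sqrt k\big)\ \ge\ \alpha/2 .
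\end{equation}
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The last line of Algorithm~\ref{alg} is Lipschitz isotonic regression, as in~\cite{KKSK11,WZDD25}. Its guarantee is standard, and we include a proof in Appendix~\ref{app}.

\begin{lemma}[Fitting and Testing]\label{lem:fit}
The last line of Algorithm~\ref{alg} can be carried out in polynomial time so that, with probability at least $1-\delta/2$, the loss of the returned pair is within $\alpha$ of the infimum over $\calW\times\F_K$.
\end{lemma}

We first prove the theorem for bounded labels, with an explicit constant.

\begin{proposition}\label{prop:bounded}
Suppose that $y\in[0,1]$ and $\sigma\in\F_K$. Algorithm~\ref{alg} uses $O((d\alpha^{-4}+\alpha^{-7})\log(1/\delta))$ samples and, with probability at least $1-\delta$, returns a pair of loss at most $601\,\opt+2\alpha$.
\end{proposition}

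\begin{proof}
The sample bound follows from $n=O(d+\alpha^{-3})$ and $T=O(\alpha^{-4})$. Call $\w$ \emph{good} if $V(\w)\le600\,\opt+\alpha$. Let $\w^{(0)},\dots,\w^{(T)}$ be the iterates of one run. Let $J$ be the first $j<T$ for which $\w^{(j)}$ is good, and let $J=T$ if there is none.

Each update is orthogonal to the current iterate. So the norms $\|\w^{(j)}\|_2$ never decrease, and $\E\|\w^{(T)}\|_2^2=O(T)$. The event $\{j<J\}$ is determined before the batch at $\w^{(j)}$ is drawn, and on this event $\w^{(j)}$ is not good. Summing the bound of Proposition~\ref{prop:align} over $j<J$ gives
\[
-1+\frac{\alpha^2}2\E[J]\ \le\ \E[\w^{(J)}\cdot\wstar]\ \le\ \E\|\w^{(T)}\|_2=O(\sqrt T).
\]
Hence $\pr[J=T]\le\E[J]/T=O(1/(\alpha^2\sqrt T))\le1/2$. With probability at least $1-\delta/2$, some run therefore has a good iterate. Both signs are stored, so $\calW$ then contains a good unit vector $\w$ at an angle $\theta\le\pi/2$ from $\wstar$.

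The function $u_\theta$ of~\eqref{eq:u} lies in $\F_K$, being an average of members of $\F_K$. By the Pythagorean theorem and Jensen's inequality,
\[
\Ltwo(\w;u_\theta)=V(\w)+\E\Big[\E[y-\sigma(\wstar\cdot\x)\mid\w\cdot\x]^2\Big]\le601\,\opt+\alpha .
\]
Lemma~\ref{lem:fit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} on the labels $\tilde y=(\clip(y)+B)/(2B)$, with $\alpha=c/\beta$ for a small universal $c>0$. If it returns $(\wh\w,u)$, output $\wh\w$ and $\wh u=2Bu-B$.

To choose $K$, let $\tilde\sigma=(\clip(\sigma)+B)/(2B)$. Clipping is $1$-Lipschitz, so $(\wstar,\tilde\sigma)$ has loss at most $\opt/(4B^2)$ on the new labels. If $\Lambda$ is given, take $K=\Lambda/(2B)$; then $\tilde\sigma\in\F_K$ and $\wh u$ is $\Lambda$-Lipschitz. Otherwise take $K=1/\alpha$. The moving average $\sigma_K(z)=K\int_z^{z+1/K}\tilde\sigma(s)\,ds$ then lies in $\F_K$, and
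\[
\|\sigma_K-\tilde\sigma\|_{L_2}^2\le\int_\R\big(\tilde\sigma(z+1/K)-\tilde\sigma(z)\big)\,dz\le1/K=\alpha .
\]
In both cases, $\wstar$ and some member of $\F_K$ have loss at most $\opt/(2B^2)+2\alpha$ on the new labels. By Proposition~\ref{prop:bounded}, with probability at least $1-\delta$,
\[
\E[(\wh u(\wh\w\cdot\x)-\clip(y))^2]=O(\opt+B^2\alpha).
\]
The map $s\mapsto s-\clip(s)$ is also $1$-Lipschitz, so $\E[(y-\clip(y))^2]^{1/2}\le\|\sigma-\clip(\sigma)\|_{L_2}+\sqrt{\opt}$. By the triangle inequality,
\[
\Ltwo(\wh\w;\wh u)^{1/2}\le\|\sigma-\clip(\sigma)\|_{L_2}+O\big(\sqrt{\opt+B^2\alpha}\big).
\]
Squaring and using $B^2\alpha\le c\eps$ proves the theorem.
\end{proof}

\section{Conclusions and Future Directions}

Robust learning of monotone SIMs under the Gaussian follows from a one-dimensional inequality and the perceptron argument. We have not optimized the constant $601$ or the exponents in the sample bound, and it would be interesting to know how far they can be lowered. The main use of Gaussianity is that the missing coordinate $\bv\cdot\x$ has the same known law in every band and for every $\bv$, so that one normalization $\mu$ serves throughout. This fails for general log-concave distributions. A constant-factor learner for biased halfspaces was recently given in that setting~\cite{Zhe26}, and we leave open whether a variant of the score can handle monotone SIMs there.

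\appendix
\section{Omitted Proofs and Details}\label{app}

\subsection{Proof of Lemma~\ref{lem:fit}}

Fix $\w\in\calW$ and put $z=\w\cdot\x$. For $u\in\F_K$,
\[
u(z)\,y=\int_0^1\!\!\int_0^1\ind\{u(z)>a,\ y>b\}\,da\,db ,
\]
and likewise for $u(z)^2$ and $y^2$. Since $u$ is nondecreasing, each of these events is a product of two upward-closed sets in the $(z,y)$-plane. Such products have VC dimension $2$. By Fact~\ref{fact:vc} and a union bound over $\calW$, with probability at least $1-\delta/2$ all their empirical frequencies are accurate to $\alpha/16$. Expanding $(u(z)-y)^2$ shows that all empirical losses on $\calW\times\F_K$ are then accurate to $\alpha/4$. So it suffices to minimize the empirical loss to within $\alpha/2$.

For each $\w$, sort the sample so that $z_1\le z_2\le\cdots$. Minimize $\sum_i(u_i-y_i)^2$ subject to $0\le u_i\le1$ and $0\le u_{i+1}-u_i\le K(z_{i+1}-z_i)$. This convex quadratic program is solvable in polynomial time. Linear interpolation, continued by constants at both ends, turns its solution into an empirical minimizer in $\F_K$.\qed

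\subsection{Proof of Theorem~\ref{thm:lip}}

A Lipschitz activation may have an arbitrarily large offset, so we first recenter the labels. Put $\Lambda=LW$ and $\eta^2=\opt+\eps$, which we may assume is finite. After absorbing the length of the weight vector, there are a unit vector $\wstar$ and a monotone $\Lambda$-Lipschitz $\sigma$ with $\Ltwo(\wstar;\sigma)\le\eta^2$. Then $\E[(y-\sigma(0))^2]\le(\eta+\Lambda)^2$, so each label is within $2(\eta+\Lambda)$ of $\sigma(0)$ with probability at least $3/4$. By Hoeffding's inequality, the median $y_0$ of $O(\log(1/\delta))$ labels is within this distance with probability at least $1-\delta/2$.

On that event, there is a number $b$ with $|b|\le2\eta$ such that $\sigma_1=\sigma-y_0+b$ has $|\sigma_1(0)|\le2\Lambda$. On the shifted labels $y-y_0$, the pair $(\wstar,\sigma_1)$ has loss at most $9\eta^2$. Since $|\sigma_1(z)|\le\Lambda(2+|z|)$, the choice $B=\Lambda^2/\sqrt\eps$ gives
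\[
\|\sigma_1-\clip(\sigma_1)\|_{L_2}^2\le\E_{z\sim\calN(0,1)}[\sigma_1(z)^4]/B^2=O(\eps).
\]
Apply Theorem~\ref{thm:main} to fresh samples with shifted labels, with this $B$, the Lipschitz constant $\Lambda$, and failure probability $\delta/2$. Here $\beta=1+\Lambda^4/\eps^2$, and we obtain a pair $(\wh\w,\wh u)$ of loss $O(\opt+\eps)$. Return the vector $W\wh\w$ and the monotone $L$-Lipschitz activation $z\mapsto y_0+\wh u(z/W)$, which have the same loss on the original labels. Dividing $\eps$ by a universal constant finishes the proof.\qed

\subsection{Comparing the Sample Bounds}

This comparison is not needed for any result above. For $\sigma\in\mathcal H_\eps(B,L)$ and constant $\delta$, the polynomial in~\cite{WZDD25} is $\widetilde\Theta(d^2B^{12}L^8/\eps^{10})$. Assume that $\eps\le\min\{B^2,L^2\}$, as otherwise a constant predictor has loss $O(\opt+\eps)$. Our bound $O(dB^8/\eps^4+B^{14}/\eps^7)$ does not involve $L$, but its second term has a higher power of $B$.

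If $L$ is given, that power can be lowered too. Let $\sigma_0$ be a $(B,L)$-regular approximation of $\sigma$. Apply the Gaussian Poincar\'e inequality, $\Var[h(t)]\le\E[h'(t)^2]$, to $\sigma_0(\wstar\cdot\x)$ conditionally on $\w\cdot\x$. For the labels $\tilde y$, this gives
\[
2B\sqrt{V(\w)}\le\sqrt{\opt}+\sqrt\eps+L\sin\theta ,
\]
which can be used in place of~\eqref{eq:angle}. Use $(\opt+\eps)/B^2$ as the upper bound on the loss in Propositions~\ref{prop:align} and~\ref{prop:bounded}. Every $\w$ that is not good then has $\sin\theta\ge\sqrt\eps/L$, so $\E[\g\cdot\wstar]\ge\alpha\sqrt\eps/(2L)$, and $T=O(L^2/(\alpha^2\eps))$ steps suffice. The same algorithm thus reaches loss $O(\opt+\eps)$ with $O(dB^4L^2/\eps^3+B^{10}L^2/\eps^6)$ samples, which is within the bound of~\cite{WZDD25} throughout this range.

\end{document}
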